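# Criterion of Internal Stability under Bounded Controls for Time-Varying Linear and Weakly Actuated Nonlinear Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary and sufficient conditions of internal stability are obtained for formations on acyclic graphs whose controls lie in compact convex sets. For linear objects with arbitrary known, bounded and uniformly continuous coefficients, the estimates are global. For nonlinear objects with a common drift, one leader and controls of small size $\varepsilon$, they concern errors of order $\varepsilon$ and hold while the leader stays in a compact invariant set of the drift. In both cases the conditions give the exact admissible size of the leader's control. Centralized controls that know the leader's whole future tolerate no more than static Lipschitz feedbacks in which each follower observes one neighbor.

*Keywords:* formation, input-to-state stability, bounded control, time-varying system, differential game, invariant measure.

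## 1. Introduction

The internal stability of a formation was introduced by Tanner, Pappas and Kumar [1, 2]. It means that the errors in the relative positions are input-to-state stable, in Sontag's sense [3], with respect to the controls of the leaders. Lakeyev [4] asked when controls with this property exist. He answered the question for linear objects with constant coefficients and unconstrained controls.

His criterion has two notable consequences. Followers gain nothing from knowing the leader's control in advance. Also, each follower is compared with the leader only, so a stable formation may contain an unstable pair of neighbors. In that setting the size of the leader's control plays no role, because a stable linear system tolerates every bounded input.

With bounded actuators, the main question is how hard the leader may maneuver. This is a differential game in which most followers do not even observe their opponent. In such games advance knowledge is usually valuable, and open-loop constructions solve the feedback problem only under regularity assumptions [5].

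For a single system with constant coefficients, global stabilization by bounded feedback was established in [6]. Robustness was obtained for small disturbances and for disturbances of special structure [7–9]. For time-varying systems, open-loop null controllability is characterized by the divergence of an integral along adjoint solutions [10]. Time averages of support functions describe large reachable sets of oscillators [11] and of low-thrust systems [12]. We know of no earlier result that gives the exact admissible disturbance for general time-varying coefficients.

We show that both consequences of Lakeyev's criterion survive under bounded controls, and we find the exact threshold for the leader. Theorem 1 treats linear objects with any known, bounded and uniformly continuous dependence on time. Theorem 2 treats nonlinear objects with a common drift in the limit of weak actuators.

No spectral decomposition is available in this generality. Its place is taken by a rigidity statement for measures under linear flows (Proposition 3). That statement is close in spirit to Ledrappier's invariance principle [13], and its proof uses the standard counting of return times [14]. Convex Lyapunov functions [15] and aiming along a normal [5, 11] are also known tools.

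## 2. Basic notions and definitions

Time dependence is described by a continuous flow $\omega\mapsto\omega_t$, $t\in\mathbb R$, on a compact metric space $\Omega$. For constant coefficients $\Omega$ is a point, and for periodic ones it is a circle. For arbitrary bounded uniformly continuous coefficients it is the closure of their time shifts in the compact-open topology. All estimates are required for all $\omega$, so they are uniform in the initial time.

**Definition 1.** A *linear formation with bounded controls* consists of the following data.

1. A weakly connected acyclic digraph on $\{1,\dots,l\}$ with edge set $E$. An edge $(i,j)$ means that $i$ follows $j$. Vertices with no outgoing edge are *leaders*, and the others are *followers*. Vertex $1$ is a leader.
2. Equations with coefficients continuous on $\Omega$,
$$\dot x_i=A_i(\omega_t)x_i+B_i(\omega_t)u_i,\qquad x_i\in\mathbb R^n. \tag{1}$$
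3. Nonempty compact convex sets $U_i$, with $0\in U_s$ for each leader $s$. Followers use controls $u_i(t)\in U_i$. The leaders' controls have *level* $a\ge0$ if $u_s(t)\in aU_s$ for all leaders $s$ and all $t$.
4. Vectors $d_{ij}$, $(i,j)\in E$. They define the errors $z_{ij}=x_i+d_{ij}-x_j$, and $\|z\|=\max|z_{ij}|$.

For each follower $i$ fix any vertex $\pi(i)$ with $(i,\pi(i))\in E$. As in [4], put $D_s=0$ for leaders and $D_i=d_{i\pi(i)}+D_{\pi(i)}$ for followers.

The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. For $0<\bar a\le\infty$, let $\mathcal K_{\bar a}$ consist of the continuous strictly increasing functions $\gamma:[0,\bar a)\to[0,\infty)$ with $\gamma(0)=0$. We study the estimate
$$\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma(a),\qquad t\ge0. \tag{2}$$

**Definition 2.** The formation has one of the following properties *up to level $\bar a$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_{\bar a}$ as described.

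- **(PIS)**, *program internal stability.* For every $\omega$, every initial state and all continuous leader controls of level $a<\bar a$, there are measurable follower controls for which (2) holds.
- **(FIS)**, *feedback internal stability.* There are feedbacks $u_i=k_i(\omega_t,z_{i\pi(i)})$ for which (2) holds for every $\omega$, every initial state and all measurable leader controls of level $a<\bar a$. The maps $k_i$ are Borel, take values in $U_i$, and are globally Lipschitz in the second argument, uniformly in $\omega$.

In (PIS) the followers know all initial states and the entire future of the leaders. In (FIS) each of them knows the coefficients and the present value of one error vector. Clearly (FIS) implies (PIS). The orders of quantifiers $\forall\exists$ and $\exists\forall$ considered in [4] lie between these two.

## 3. Necessary conditions for property (PIS)

All proofs are given in the Appendix. The first conditions are the counterparts of those in [4].

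**Proposition 1.** *Property (PIS) implies the following.*

1. *$d_{ij}=D_i-D_j$ for all $(i,j)\in E$.*
2. *All $A_i$ equal one matrix function $A$, and $A(\omega)D_i\in B_i(\omega)U_i$ for all followers $i$ and all $\omega$.*
3. *If there are several leaders, then $\dot x=A(\omega_t)x$ is exponentially stable, uniformly in $\omega$.*

Assume conditions 1 and 2, and put $\xi_i=x_1-x_i-D_i$. Then $z_{ij}=\xi_j-\xi_i$ and $|\xi_i|\le l\|z\|$. For a follower,
$$\dot\xi_i=A\xi_i-(B_iu_i-AD_i)+B_1u_1. \tag{3}$$
An *adjoint solution* is a solution, for some $\omega$, of
$$\dot p=-A(\omega_t)^{\mathsf T}p. \tag{4}$$
The authority of the follower and of the leader in the direction $p$ is measured by the nonnegative functions
$$f_i(\omega,p)=\max_{u\in U_i}\langle p,B_i(\omega)u-A(\omega)D_i\rangle,\qquad g(\omega,p)=\max_{u\in U_1}\langle p,B_1(\omega)u\rangle .$$
In time integrals these functions are evaluated at $(\omega_t,p(t))$.

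**Proposition 2.** *Let (PIS) hold up to level $\bar a$. Then for every follower $i$, every adjoint solution and all $R,T\ge0$, $0\le a<\bar a$,*
$$R|p(0)|+\int_0^T(ag-f_i)\,dt\le l\,\big(\beta(R,T)+\gamma(a)\big)\,|p(T)|. \tag{5}$$

Taking $a=0$, then $T\to\infty$ and $R\to\infty$, gives a stabilizability condition related to that of [10]:

$(\mathrm S_i)$ *every nonzero adjoint solution bounded on $[0,\infty)$ satisfies $\int_0^\infty f_i\,dt=\infty$.*

Taking $R=0$ gives $\bar a\le a_i$, where
$$a_i=\sup\Big\{a\ge0:\ \exists C\ \ \int_0^T(ag-f_i)\,dt\le C|p(T)|\ \text{ for all adjoint solutions and all }T\ge0\Big\}. \tag{6}$$

## 4. Necessary and sufficient conditions for internal stability

The obstructions above come from leaders who announce their maneuver and push along a single adjoint solution. There are no others.

**Theorem 1.** *For a linear formation with bounded controls and $0<\bar a\le\infty$, the following are equivalent.*

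1. *(PIS) holds up to level $\bar a$.*
2. *(FIS) holds up to level $\bar a$.*
3. *The three conditions of Proposition 1 hold, and every follower satisfies $(\mathrm S_i)$ and $\bar a\le a_i$.*

*When these hold, one family of feedbacks gives (FIS) up to the level $\min_i a_i$. With one leader, $k_i$ depends only on $A$, $B_1$, $U_1$, $B_i$, $U_i$ and $D_i$.*

Sufficiency rests on three propositions. Call a continuous function on $\Omega\times\mathbb R^n$ *homogeneous* if it is positively homogeneous of degree one in $p$. Let $\Phi_t(\omega,p(0))=(\omega_t,p(t))$ be the flow of (4), and let $\dot\psi$ denote the derivative of $\psi$ along it. For a probability measure $\mu$ on $\Sigma=\Omega\times S^{n-1}$, write $\mu(\psi)=\int_\Sigma\psi\,d\mu$.

**Definition 3.** The measure $\mu$ is *excessive* if $\mu(\psi\circ\Phi_t)\le\mu(\psi)$ for all $t>0$ and all nonnegative homogeneous $\psi$ that are convex in $p$. It is *invariant* if equality holds for all $t>0$ and all homogeneous $\psi$.

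By duality, excessive measures are the obstructions to a convex Lyapunov function. The next statement is the reason why foresight is useless.

**Proposition 3.** *If no nonzero adjoint solution is integrable on $[0,\infty)$, then every excessive measure is invariant.*

In the next two propositions, $i$ is a follower with $AD_i\in B_iU_i$ that satisfies $(\mathrm S_i)$.

**Proposition 4.** *Every invariant measure has $\mu(f_i)>0$, and*
$$a_i=\min_{\mu\ \mathrm{invariant}}\frac{\mu(f_i)}{\mu(g)}\in(0,\infty],\qquad \min\varnothing=\infty. \tag{7}$$
*For each $a\in[0,a_i)$ there is $c>0$ with the following property. For every $R>0$ there is a homogeneous $h$, with continuous $\dot h$, such that $h-R|p|$ is nonnegative and convex in $p$, and*
$$\dot h\ge ag-f_i+c|p|. \tag{8}$$

It is essential that $c$ does not depend on $R$. The convex bodies with support function $h$ can therefore be made as round as we wish, and their normals are then insensitive to large measurement errors.

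**Proposition 5.** *There is a feedback $k$, with the regularity required in (FIS), and there are $\tilde\beta\in\mathcal{KL}$, $\tilde\gamma\in\mathcal K_{a_i}$, $\tilde\chi\in\mathcal K$ with the following property. Let $e$ be measurable and locally bounded, and let $u_1$ have level $a<a_i$. Then the solutions of (3) with $u_i=k(\omega_t,\xi_i+e(t))$ satisfy*
$$|\xi_i(t)|\le\tilde\beta(|\xi_i(0)|,t)+\tilde\gamma(a)+\tilde\chi\Big(\sup_{[0,t]}|e|\Big). \tag{9}$$

**Remark 1.** The case $B_1=0$, $D_i=0$ concerns a single system $\dot x=A(\omega_t)x+B(\omega_t)u$, where $u\in U$ and $U\ni0$ is compact and convex. It is uniformly globally asymptotically stabilizable by a $U$-valued feedback, Lipschitz in $x$, if and only if $(\mathrm S_i)$ holds. The feedback can be chosen input-to-state stable with respect to measurement errors. This extends the state-feedback existence theorem of [6] to time-varying coefficients.

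Condition 3 of Theorem 1 gives the following at once.

**Corollary 1.** *Let there be one leader, and let $d_{ij}=D_i-D_j$ on all edges. The formation has (FIS) up to level $\bar a$ if and only if each two-element formation "leader and object $i$", with offset $D_i$, has it.*

*In particular, let all objects have the same $A$, $B$, $U$, with $AD_i=0$, and let $(\mathrm S_i)$ hold. Then $f_i=g$, and one feedback law gives (FIS) up to level $1$ on every such graph.*

Thus no reserve of control has to be added along a chain. The functions $\beta$ and $\gamma$ may depend on the graph.

Formula (7) often reduces to time averages.

**Corollary 2.** *Let $AD_i\in B_iU_i$. Suppose that, for some $C$, every nonzero adjoint solution either tends to infinity as $t\to\infty$ or is* neutral. *The latter means that $C^{-1}|p(0)|\le|p(t)|\le C|p(0)|$ for $t\ge0$, and that the time means $\bar f_i$, $\bar g$ along the solution exist.*

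*Then $(\mathrm S_i)$ holds if and only if $\bar f_i>0$ on all neutral solutions. In that case $a_i=\inf\bar f_i/\bar g$, the infimum being taken over neutral solutions.*

By Floquet theory, the hypothesis holds for constant or periodic coefficients with no exponentially growing mode. In general, bounded adjoint solutions do not determine the threshold.

**Example 1.** Let $\Omega$ be a two-dimensional torus with an irrational linear flow and Haar measure $m$. Let $\sigma\not\equiv0$ be continuous on $\Omega$. Consider two objects with $d_{21}=0$, $U_1=U_2=[-1,1]$ and
$$A=\begin{pmatrix}0&\sigma\\0&0\end{pmatrix},\qquad B_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad B_2=\begin{pmatrix}0\\1\end{pmatrix}.$$
Here $\dot p_1=0$, $\dot p_2=-\sigma p_1$, $g=|p_1|$ and $f_2=|p_2|$. Condition $(\mathrm S_2)$ holds: if $p_2$ is integrable, then $p_2\to0$, and minimality of the flow forces $p_1=0$, hence $p=0$.

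Let $\mu$ be invariant with $\mu(g)>0$. The image of $|p_1|\mu$ under $(\omega,p)\mapsto(\omega,p_2/p_1)$ is invariant in the ordinary sense and projects to a multiple of $m$. The conditional mean of $p_2/p_1$ is then an integrable solution of $\dot v=-\sigma$. Conversely, the graph of such a solution carries an invariant measure. By (7) and Jensen's inequality,
$$a_2=\inf\Big\{\int|v|\,dm:\ v\in L^1(m),\ \dot v=-\sigma\Big\}.$$

Now take $v=\sum_j j^{-1}\cos\langle k_j,\omega\rangle$, where the $k_j$ are distinct up to sign and the $j$-th harmonic has time frequency at most $2^{-j}$. Then $\sigma=-\dot v$ is continuous and $v\in L^2$, so $a_2<\infty$. But $v$ is unbounded, since its Fourier coefficients are nonnegative and not summable. By the Gottschalk–Hedlund theorem [16], every bounded adjoint solution has $p_1=0$. So the threshold is finite, although $g$ vanishes on all bounded adjoint solutions.

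The equivalence in Theorem 1 depends on the requirement that all initial errors be corrected.

**Example 2.** Let $n=1$, $A=\tfrac12\ln2$, $d_{21}=0$ and $U_1=U_2=[-1,1]$. Let $B_2$ and $B_1$ be nonnegative and $2$-periodic, supported within a period in $[0,1]$ and $[1,2]$ respectively. Normalize them so that the period map of (3) is $\xi^+=2\xi-v+w$ with $|v|\le1$, $|w|\le a$. Condition $(\mathrm S_2)$ fails.

Start from $\xi(0)=0$. A follower with foresight takes $v=w$ and keeps the error bounded for $a\le1$. A causal follower must choose $v$ first, so the leader can force $|\xi^+|\ge a$. Once $|\xi|>1-a$, the leader doubles the excess in each period. Hence causal controls fail for $a>1/2$.

## 5. Internal stability of nonlinear formations

Consider a formation with one leader and the equations
$$\dot x_i=F(x_i)+\varepsilon G_i(x_i)u_i. \tag{10}$$
The sets $U_i$ are compact, convex and contain $0$. Each object is written in its own coordinates, chosen so that $d_{ij}=0$.

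Let $\Omega\subset\mathbb R^n$ be compact and invariant under the flow $\omega_t$ of $F$. Assume that $F$ is $C^2$ and the $G_i$ are Lipschitz near $\Omega$. Assume also that either $\Omega$ is the closure of its interior, or the controlled leader cannot leave $\Omega$. The estimate corresponding to (2) is
$$\|z(t)\|\le\varepsilon\beta(\|z(0)\|/\varepsilon,\,t)+\varepsilon\gamma(a)\quad\text{as long as }x_1\text{ stays in }\Omega. \tag{11}$$

**Definition 4.** The formation (10) has **(PIS)$_w$** up to level $\bar a$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_{\bar a}$ with the following property. Let $a_0<\bar a$ and $R>0$ be given, and let $\varepsilon$ be sufficiently small. Then for every initial state with $x_1(0)\in\Omega$, $\|z(0)\|\le R\varepsilon$, and every continuous leader control of level $a\le a_0$, some measurable follower controls ensure (11).

It has **(FIS)$_w$** if these controls can be given by Lipschitz feedbacks $u_i=k_i(x_i,z_{i\pi(i)}/\varepsilon)$, where the $k_i$ depend on $a_0$ and $R$ only.

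Define $f_i$, $g$, $(\mathrm S_i)$ and $a_i$ as before, with $A=DF$, $B_i=G_i$ and $D_i=0$ on $\Omega$.

**Theorem 2.** *Under these assumptions, the following are equivalent.*

1. *(PIS)$_w$ holds up to level $\bar a$.*
2. *(FIS)$_w$ holds up to level $\bar a$.*
3. *Every follower satisfies $(\mathrm S_i)$ and $\bar a\le a_i$.*

No integrability or recurrence of the drift is assumed. The leader may also wander through $\Omega$ for an unlimited time, so the orbit along which one linearizes is not known in advance.

**Example 3.** Consider planar satellites, $\ddot r=-r/|r|^3+\varepsilon\cdot(\text{thrust})$. Each follower must reproduce the leader's state, rotated about the center by a prescribed angle. The leader's thrust has any direction and magnitude at most $a$. A follower's thrust is parallel to its velocity and has magnitude at most $1$. Let $\Omega$ consist of the prograde orbits with semi-major axis in $[1,2]$ and eccentricity at most $e_0\in(0,1)$.

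Over one orbital period $\mathcal T$, an adjoint solution changes by $\langle p,F\rangle\,d\mathcal T$, and $d\mathcal T\ne0$. So Corollary 2 applies, and the neutral solutions are the differentials of first integrals. On a circular orbit, Gauss's equations give the tangential and radial components of their velocity gradients. Up to a phase and a time scale, these are $(c+2b\cos t,\ b\sin t)$. Hence
$$\bar f_i=M(c,b):=\operatorname{mean}_t|c+2b\cos t|,\qquad \bar g=\operatorname{mean}_t\sqrt{(c+2b\cos t)^2+b^2\sin^2t}.$$

Put $\rho(\vartheta)=\sqrt{1-\frac34\sin^2\vartheta}\ge|\cos\vartheta|$. We use the formula $|v|=\frac\pi2\operatorname{mean}_\vartheta|v_1\cos\vartheta+v_2\sin\vartheta|$ and the fact that $M$ is even and convex in $c$. They give
$$\bar g=\tfrac\pi2\operatorname{mean}_\vartheta M(c\cos\vartheta,\rho b)\le M(c,b)\int_0^{\pi/2}\rho\,d\vartheta,$$
with equality for $c=0$. By continuity, $(\mathrm S_i)$ holds for small $e_0$, and
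$$\lim_{e_0\to0}a_i=\Big(\int_0^{\pi/2}\sqrt{1-\tfrac34\sin^2\vartheta}\,d\vartheta\Big)^{-1}\approx0.826.$$
This threshold is the same for every graph, with or without knowledge of the leader's plans.

## Appendix

**Proof of Proposition 1.** Take zero leader controls, so that $z(t)\to0$.

First let all initial states be zero. The leaders stay at zero, and induction along $\pi$ gives $x_i(t)\to-D_i$. Then $z_{ij}\to d_{ij}-D_i+D_j$, which proves 1.

Next let $x_i(0)=\zeta-D_i$ for all $i$. Then $z(0)=0$, so $z\equiv0$, and $x_i+D_i\equiv x_1$ by connectivity. For leaders this gives $A_s=A_1$. For a follower it gives $(A_1-A_i)x_1+A_iD_i\in B_iU_i$ for almost all $t$. Let $t\to0$. Since $\zeta$ is arbitrary and $U_i$ is compact, we obtain 2.

Finally, let $s\ne1$ be a leader. Take $x_s(0)=\zeta$ and $x_j(0)=-D_j$ for $j\ne s$. Then $|x_s(t)|=|\xi_s(t)|\le l\beta(|\zeta|,t)$ for all $\omega$. For a linear system this implies 3. ∎

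**Proof of Proposition 2.** Let $p\ne0$. Take $\xi_i(0)=Rp(0)/|p(0)|$ and $\xi_j(0)=0$ for $j\ne i$, so that $\|z(0)\|\le R$. Let $u_1=a\operatorname{Proj}_{U_1}(\kappa B_1^{\mathsf T}p)$, and let any other leaders use zero controls. By (3) and (4), for all follower controls,
$$\langle p(T),\xi_i(T)\rangle\ge R|p(0)|+\int_0^T\big(\langle p,B_1u_1\rangle-f_i\big)\,dt.$$
Bound the left side by (2). As $\kappa\to\infty$, $\langle p,B_1u_1\rangle\to ag$ uniformly, and (5) follows. ∎

**Proof of Proposition 3.** Fix $t>0$ and write $\Phi_t(\omega,p)=(\theta\omega,P(\omega)p)$. Disintegrate the excessive measure as $\mu=\int\mu_\omega\,m(d\omega)$. Let $Z(\omega)$ be the compact convex set with support function
$$\zeta\mapsto\int|\langle p,\zeta\rangle|\,d\mu_\omega(p).$$
It is symmetric, differs from $\{0\}$, and lies in the unit ball. Let $\|\cdot\|_\omega$ be the norm on its span that has $Z(\omega)$ as unit ball. Then $|p|\le\|p\|_\omega$.

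*Step 1: a contraction.* Apply excessivity to $\phi(\omega)|p|$ with continuous $\phi\ge0$. Since $|P(\omega)p|$ is bounded below on $\Sigma$, we get $\theta_*m\ll m$. Consequently, a property that holds almost everywhere holds along almost every forward orbit.

Put $\varrho=d\theta_*m/dm$ and $J(\omega)=1/\varrho(\theta\omega)$, which is finite and positive almost everywhere. Apply excessivity to $\phi(\omega)|\langle p,\zeta\rangle|$ for a countable dense set of $\zeta$. With $Q=P/J$, this gives
$$Q(\omega)Z(\omega)\subset Z(\theta\omega)\quad\text{a.e.} \tag{A1}$$

Let $J_j$ and $Q_j$ be the products of $J$ and $Q$ along the first $j$ points of the orbit. An adjoint solution with $p(0)\in\operatorname{span}Z(\omega)$ satisfies
$$|p(jt)|\le J_j(\omega)\,\|Q_j(\omega)p(0)\|_{\theta^j\omega}. \tag{A2}$$
Since $A$ is bounded, the hypothesis says that the left side is not summable in $j$ unless $p(0)=0$.

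*Step 2: counting returns.* For Borel $\psi\ge0$ we have $\int J\,(\psi\circ\theta)\,dm=\int_{\varrho>0}\psi\,dm$. Iterating gives $\int_SJ_j\,dm\le m(\theta^jS)$ for Borel sets $S$.

For a Borel set $D$, let $n_j(\omega)$ be the number of $i\in\{1,\dots,j\}$ with $\theta^i\omega\in D$. For fixed $k$, the sets $\theta^j(D\cap\{n_j=k\})$, $j\ge0$, are disjoint. Indeed, for a point $\omega'$ of such a set, $j$ is the $(k+1)$-th smallest $i\ge0$ with $\theta^{-i}\omega'\in D$. Therefore, for $0<q<1$,
$$\int_D\sum_jJ_jq^{n_j}\,dm\le\sum_kq^k<\infty. \tag{A3}$$

Where $n_j$ is bounded, (A3) gives $\sum J_j<\infty$ almost everywhere on $D$. This is impossible by (A1) and (A2). So almost every point of any Borel set returns to it infinitely often.

This has two consequences. First, $\dim Z$ is constant along almost every orbit, since it is nondecreasing by (A1). Second, $m\{\varrho=0\}=0$, since almost no orbit enters this set at a positive time. Hence $\int J\,dm=1$.

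*Step 3: equality in (A1).* Suppose that the inclusion is strict on a set of positive measure. Then there are $\eta>0$ and a set $D$ of positive measure on which
$$\operatorname{vol}Z(\theta\omega)\ge(1+\eta)\operatorname{vol}Q(\omega)Z(\omega),$$
with volumes taken in the common span.

For almost every $\omega\in D$, the sets $Q_j(\omega)^{-1}Z(\theta^j\omega)$ increase in $\operatorname{span}Z(\omega)$. By recurrence, their volumes tend to infinity. Their union is symmetric, convex and unbounded, so it contains a line. Thus the subspace
$$Y(\omega)=\{p\in\operatorname{span}Z(\omega):\ \|Q_j(\omega)p\|_{\theta^j\omega}\to0\}$$
is nonzero almost everywhere on $D$. Also $Q(\omega)Y(\omega)\subset Y(\theta\omega)$.

The operator norm of $Q_j(\omega)$ on $Y(\omega)$ tends to zero. It is $m$-measurable, because $Y$ has a Borel graph. So there are $r\ge1$ and a Borel set $D'\subset D$ of positive measure on which the norm of $Q_r$ on $Y$ is at most $1/2$.

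Let $n_j$ now count visits to $D'$. By selecting every $r$-th visit, we find in $[0,j]$ at least $n_j/r-1$ nonoverlapping blocks of length $r$ that start in $D'$. Each block halves the norm on $Y$, and by (A1) the other steps do not increase it. Hence, for $p(0)\in Y(\omega)$,
$$|p(jt)|\le2J_j(\omega)\,2^{-n_j/r}\|p(0)\|_\omega.$$
By (A3) this is summable for almost every $\omega\in D'$, a contradiction.

*Step 4: invariance.* We now have $P(\omega)Z(\omega)=J(\omega)Z(\theta\omega)$ almost everywhere. Averaging the support functions over unit vectors gives $\int|P(\omega)p|\,d\mu_\omega=J(\omega)$. Therefore $N(p)=|p|$ satisfies $\mu(N\circ\Phi_t)=1=\mu(N)$.

Let $\psi=\phi(\omega)\chi(p)$, where $\phi$ is continuous and $\chi$ is homogeneous and smooth away from $0$. For large $L$, both functions $LN\pm\psi$ are nonnegative and convex in $p$. Excessivity then gives $\mu(\psi\circ\Phi_t)=\mu(\psi)$. Such functions span a dense subspace of $C(\Sigma)$, so $\mu$ is invariant. ∎

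**Proof of Proposition 4.** Write $f=f_i$. An integrable adjoint solution is bounded and has $\int_0^\infty f\,dt<\infty$. So $(\mathrm S_i)$ allows us to apply Proposition 3.

Suppose that $\mu$ is invariant and $\mu(f)=0$. Then $\mu$ is concentrated on the closed, forward invariant cone where $f\circ\Phi_t=0$ for all $t\ge0$. By $(\mathrm S_i)$, all nonzero solutions in this cone are unbounded. By compactness they double their norm within a common time, so they grow exponentially at a uniform rate. This contradicts $\mu(N\circ\Phi_t)=1$.

The invariant measures form a weak\* compact set. Hence the right side $a'$ of (7) is positive. If $a$ satisfies the inequality in (6), integration against an invariant measure gives $T\mu(ag-f)\le C$ for all $T$. Thus $a_i\le a'$.

Now let $0\le a<a'$. Choose $c>0$ with $\mu(f-ag)\ge2c$ for all invariant $\mu$. Given $R$, put
$$\varphi=ag-f+cN-R\dot N.$$
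Invariant measures have $\mu(\dot N)=0$, and therefore $\mu(\varphi)\le-c$.

Let $\mathcal C$ be the convex cone generated by the functions
$$\int_0^t\psi\circ\Phi_\tau\,d\tau,\qquad t>0,\quad \psi=\phi(\omega)\chi(p), \tag{A4}$$
where $\phi\ge0$ is Lipschitz and $\chi\ge0$ is convex and homogeneous. These functions are nonnegative and convex in $p$. The derivative of (A4) along the flow is $\psi\circ\Phi_t-\psi$.

We claim that $\dot h_0>\varphi$ on $\Sigma$ for some $h_0\in\mathcal C$. Otherwise, the convex set $\{\dot h_0-\varphi:h_0\in\mathcal C\}$ misses the open cone of positive functions in $C(\Sigma)$. The Hahn–Banach theorem gives a probability measure with $\mu(\dot h_0)\le\mu(\varphi)$ for all $h_0\in\mathcal C$. Since $\mathcal C$ is a cone containing $0$, we get $\mu(\varphi)\ge0$ and $\mu(\dot h_0)\le0$.

By Lipschitz partitions of unity, sums of the functions $\psi$ in (A4) approximate every nonnegative homogeneous function convex in $p$. So $\mu$ is excessive. By Proposition 3 it is invariant, which contradicts $\mu(\varphi)\ge0$.

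The function $h=h_0+RN$ satisfies (8). Integrating (8) gives $\int_0^T(ag-f)\,dt\le h(\omega_T,p(T))\le C|p(T)|$. Hence $a\le a_i$, and $a_i=a'$. ∎

**Proof of Proposition 5.** Drop the index $i$ from $\xi_i$, $f_i$, $B_i$, $U_i$, and put $b=AD_i$.

*Step 1: nested convex bodies.* Choose $0<\alpha_1<\alpha_2<\dots$ tending to $a_i$. Let $1\ge c_1\ge c_2\ge\dots>0$ be constants that Proposition 4 provides for these levels. Put $\alpha_0=c_0=R_0=0$ and $h_0=0$. Choose successively $R_j$, and then a function $h_j$ from Proposition 4, with
$$R_j\ge j/c_{2j+2}^2,\qquad R_j\ge1+\max_\Sigma h_{j-1}.$$
Interpolate linearly in the index to obtain $\alpha(\lambda)$, $c(\lambda)$, $R(\lambda)$ and $h_\lambda$ for $\lambda\ge0$. Put $s(\lambda)=\min(\lambda,1)$ and $H(\lambda)=\max_\Sigma h_\lambda$.

The function $h_\lambda-R(\lambda)|p|$ is convex in $p$. The right derivative of $h_\lambda$ in $\lambda$ lies between $|p|$ and $H(\lambda+1)|p|$. Moreover,
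$$\dot h_\lambda\ge\alpha(\lambda)g-s(\lambda)f+c(\lambda)|p|. \tag{A5}$$

Let $K_\lambda(\omega)$ be the convex body with support function $h_\lambda(\omega,\cdot)$, and define
$$W(\omega,\xi)=\min\{\lambda:\ \xi\in K_\lambda(\omega)\}.$$
The bounds on the derivative in $\lambda$ show that $W$ is continuous, is $1$-Lipschitz in $\xi$, and satisfies $W\le|\xi|\le H(W)$.

For $\xi\ne0$ and $\lambda=W(\omega,\xi)$, there is a unit vector $\nu$ with $\langle\nu,\xi\rangle=h_\lambda(\omega,\nu)$. Let $\xi',\lambda',\nu'$ be another such triple with the same $\omega$ and with $\lambda'\ge\lambda$.

The body $K_\lambda$ is the sum of a convex set and a ball of radius $R(\lambda)$. It therefore contains the ball of that radius centered at $\xi-R(\lambda)\nu$. In particular, $\xi-R(\lambda)\nu+R(\lambda)\nu'\in K_{\lambda'}$. Taking the scalar product with $\nu'$ gives
$$R(\lambda)\,|\nu-\nu'|^2\le2|\xi-\xi'|. \tag{A6}$$
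So $\nu=\nu(\omega,\xi)$ is unique, and hence continuous for $\xi\ne0$.

*Step 2: the feedback.* Let $\bar u(\omega)$ be the least-norm solution of $Bu=b$ in $U$. Let $u^*(\omega,y)$ be the least-norm maximizer of $\langle\nu(\omega,y),Bu\rangle$ on $U$. Both maps are Borel. Put
$$k_0(\omega,y)=\bar u+s(W(\omega,y))\,(u^*-\bar u),\qquad k_0(\omega,0)=\bar u .$$

Let $M$ bound $|Bu-b|$ on $\Omega\times U$. Choose $\delta\in(0,1/2]$ with $56M\sqrt\delta\le c_2$. Let $\lambda,\nu$ correspond to $\xi\ne0$, and let $\lambda',\nu'$ correspond to a point $y$ with $|y-\xi|\le\delta\lambda$. Then $\lambda/2\le\lambda'\le3\lambda/2$, and
$$\langle\nu,Bk_0(\omega,y)-b\rangle\ge s(\lambda)f(\omega,\nu)-L,\qquad L=M|s(\lambda)-s(\lambda')|+2Ms(\lambda')|\nu-\nu'|.$$

By (A6), $|\nu-\nu'|^2\le2\delta\lambda/R(\lambda/2)$. There are two cases.

- If $\lambda\le2$, then $|\nu-\nu'|\le2\sqrt\delta$. So $L\le7M\sqrt\delta\,\lambda$, while $c(\lambda)\ge c_2\lambda/2$.
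- If $2j\le\lambda\le2j+2$ with $j\ge1$, then $s(\lambda)=s(\lambda')=1$ and $|\nu-\nu'|^2\le8\delta c_{2j+2}^2$. So $L\le6M\sqrt\delta\,c(\lambda)$.

In both cases $L\le c(\lambda)/4$.

Define $k(\omega,y)$ as the average of $k_0(\omega,\cdot)$ over the ball with center $y$ and radius $\delta W(\omega,y)/4$, and put $k(\omega,0)=\bar u$. This map is Borel and takes values in $U$. On the ball, $|k_0-\bar u|\le2W(\omega,y)\operatorname{diam}U$. This bound is proportional to the radius, and the radius is $1$-Lipschitz in $y$. Hence $k$ is globally Lipschitz in $y$, uniformly in $\omega$. Averaging the previous estimate gives
$$\langle\nu,Bk(\omega,y)-b\rangle\ge s(\lambda)f(\omega,\nu)-c(\lambda)/4\qquad\text{if }|y-\xi|\le\delta\lambda/2. \tag{A7}$$

*Step 3: decrease.* The function $h_\lambda$ is Lipschitz in $p$ and has a bounded derivative along $\Phi_t$. It follows that $W(t)=W(\omega_t,\xi(t))$ is locally Lipschitz. Consider a time $t$ at which $W$ is differentiable, (3) holds, and $\lambda=W(t)>0$ satisfies
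$$a\le\alpha(\lambda),\qquad|e(t)|\le\delta\lambda/4. \tag{A8}$$

Let $p(\cdot)$ be the adjoint solution with $p(t)=\nu$, and put
$$\Delta(\tau)=\langle p(\tau),\xi(\tau)\rangle-h_\lambda(\omega_\tau,p(\tau)).$$
Then $\Delta(t)=0$. By (3), (A5) and (A7), $\Delta'(t)\le-3c(\lambda)/4$. In particular,
$$\Delta(\tau)\ge\tfrac14c(\lambda)(t-\tau)\qquad\text{for }\tau<t\text{ close to }t. \tag{A9}$$

On the other hand, $\Delta(\tau)\le(h_{W(\tau)}-h_\lambda)(\omega_\tau,p(\tau))$. Therefore
$$\dot W(t)\le-\frac{c(\lambda)}{4H(\lambda+1)}.$$
The function on the right is continuous and negative for $\lambda>0$. Scalar comparison gives some $\beta_0\in\mathcal{KL}$ with
$$W(t)\le\max\Big\{\beta_0(W(0),t),\ \alpha^{-1}(a),\ \tfrac4\delta\sup_{[0,t]}|e|\Big\}.$$
Together with $W\le|\xi|\le H(W)$, this proves (9). ∎

**Proof of Theorem 1.** Only the implication 3 ⇒ 2 remains.

With several leaders, uniform exponential stability makes every $a_i$ infinite. Each follower uses the control $\bar u_i(\omega_t)$. Then $\dot z_{ij}=Az_{ij}$ if $j$ is a follower, and $\dot z_{ij}=Az_{ij}-B_ju_j$ if $j$ is a leader. This gives (2) for all levels.

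With one leader, let follower $i$ apply the feedback of Proposition 5 to
$$-z_{i\pi(i)}=\xi_i-\xi_{\pi(i)}.$$
The error of its neighbor thus acts as the measurement error $e=-\xi_{\pi(i)}$.

We use induction along $\pi$, starting from $\xi_1=0$. Suppose that $|\xi_{\pi(i)}|$ has a bound of the form (2) for $a<\min_ja_j$. Estimate (9) on $[0,t/2]$ bounds $|\xi_i(t/2)|$ by a $\mathcal K$-function of $\|z(0)\|$ plus a function of $a$ in $\mathcal K_{\min a_j}$. Apply (9) again on $[t/2,t]$, where $|e|$ is bounded by the induction hypothesis at time $t/2$. As in the usual cascade argument, this gives a bound of the form (2) for $|\xi_i(t)|$. Since $z_{ij}=\xi_j-\xi_i$, estimate (2) follows. ∎

**Proof of Corollary 2.** All nonzero bounded adjoint solutions are neutral, so $\bar f_i>0$ implies $(\mathrm S_i)$. Conversely, under $(\mathrm S_i)$, averaging (8) with $a=0$ along a neutral solution gives $\bar f_i>0$.

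Averaging (6) gives $a_i\le\inf\bar f_i/\bar g$. By Fatou's lemma, an invariant measure is concentrated on neutral solutions. By bounded convergence, $\mu(f_i)=\mu(\bar f_i)$ and $\mu(g)=\mu(\bar g)$. So (7) gives the reverse inequality. ∎

**Proof of Theorem 2.** Put $\xi_i=(x_1-x_i)/\varepsilon$. While $x_1\in\Omega$ and $|\xi_i|\le\Lambda$,
$$\dot\xi_i=A(x_1)\xi_i-B_i(x_1)u_i+B_1(x_1)u_1+O(\varepsilon|\xi_i|), \tag{A10}$$
where the constant depends on $\Lambda$. The implication 2 ⇒ 1 is obvious.

*1 ⇒ 3.* Repeat the proof of Proposition 2 with $x_1(0)=\omega$. In the first alternative for $\Omega$, take $\omega$ in the interior. For fixed $T$ and small $\varepsilon$, the leader stays in $\Omega$ on $[0,T]$, and $x_1(t)-\omega_t=O(\varepsilon)$. By (11), the $\xi_i$ are bounded. So (A10) differs from (3) by $O(\varepsilon)$, and letting $\varepsilon\to0$ gives (5). By continuity, (5) holds for all $\omega\in\Omega$. It implies $(\mathrm S_i)$ and $\bar a\le a_i$.

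*3 ⇒ 2.* Use the objects constructed in the proof of Proposition 5, where now $b=0$ and $\bar u=0$. Fix $a_0$ and $R$. Let $\Lambda-1$ be the bound on all $|\xi_i|$ that the cascade argument of Theorem 1 gives for these data.

For $0<|\xi|\le\Lambda$, the quantities $|\xi|$, $\lambda=W(\omega,\xi)$ and $c(\lambda)$ are comparable. Since $F\in C^2$, the functions (A4) are Lipschitz in $\omega$. Hence
$$|h_\lambda(\omega,p)-h_\lambda(\omega',p)|\le C\lambda\,|\omega-\omega'|\,|p|\qquad(\lambda\le\Lambda). \tag{A11}$$

For $|\xi|\le1$, the functions $W$ and $\nu$ are homogeneous in $\xi$ of degrees one and zero. By uniform continuity,
$$W(\omega',\xi)/W(\omega,\xi)\to1,\qquad \nu(\omega',\xi)-\nu(\omega,\xi)\to0$$
as $|\omega-\omega'|\to0$, uniformly for $0<|\xi|\le\Lambda$. Also $|k(\omega',y)|\le C|y|$. Applying (A7) at $\omega'$, we find $\eta>0$ such that
$$\langle\nu,B(\omega)k(\omega',y)\rangle\ge s(\lambda)f(\omega,\nu)-c(\lambda)/2 \tag{A12}$$
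whenever $|\omega-\omega'|\le2\eta$ and $|y-\xi|\le\delta\lambda/4$. Here $\lambda$ and $\nu$ correspond to $(\omega,\xi)$.

Choose finitely many Lipschitz functions $\phi_m\ge0$, supported in balls of radius $\eta$ with centers $\omega^m\in\Omega$. Require their sum to be at most $1$, and equal to $1$ near $\Omega$. Let follower $i$ use
$$u_i=\sum_m\phi_m(x_i)\,k\big(\omega^m,-z_{i\pi(i)}/\varepsilon\big).$$
This feedback is Lipschitz and takes values in $U_i$. For small $\varepsilon$ and $|\xi_i|\le\Lambda$, it is a convex combination of controls to which (A12) applies with $\omega=x_1$.

Now repeat Step 3 of Proposition 5 for $W(x_1(t),\xi_i(t))$. Take $p(\cdot)$ along the free orbit through $x_1(t)$, and put
$$\Delta(\tau)=\langle p(\tau),\xi_i(\tau)\rangle-h_\lambda(x_1(\tau),p(\tau)).$$
The point $x_1(\tau)$ differs from that orbit by $O(\varepsilon|t-\tau|)$. Under (A8), relations (A5) and (A10)–(A12) give
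$$\Delta(\tau)\ge\big(\tfrac12c(\lambda)-C'\varepsilon\lambda-o(1)\big)(t-\tau)\qquad(\tau\uparrow t).$$
So (A9) holds for all sufficiently small $\varepsilon$, uniformly for $0<|\xi_i|\le\Lambda$.

Estimate (9) and the cascade estimates therefore hold, with the same comparison functions as before, while $x_1\in\Omega$ and all $|\xi_i|\le\Lambda$. They give $|\xi_i|\le\Lambda-1$, so the bound $\Lambda$ is never reached. This proves (11), with $\beta$ and $\gamma$ independent of $a_0$, $R$ and $\varepsilon$. ∎

## 6. Conclusion

For time-varying linear formations with compact convex control sets, internal stability is equivalent to the matching conditions, the stabilizability conditions $(\mathrm S_i)$ and the inequalities $\bar a\le a_i$. For nonlinear formations with one leader and a common drift, the last two conditions, applied to the variational equation, are necessary and sufficient in the limit of weak actuators.

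In both cases the thresholds $a_i$ compare each follower with the leader directly. They cannot be raised by additional measurements, by communication or by knowledge of the leader's future.

The feedbacks come from a separation argument and are not given in closed form. They use the known time dependence of the coefficients, and the resulting gains may grow with the depth of the graph. Example 2 shows that foresight can matter when $(\mathrm S_i)$ fails and one asks only to keep an initially zero error bounded.
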